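\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Pobs}{P^{\mathrm{obs}}}

\begin{document}
\title{Sharp Moment Inequalities in\\ Linear Quantile Panel Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khan and Tamer (2026) describe the identified set of a short linear quantile panel model by inequalities indexed by arbitrary multiplier functions, assuming that the data have compact support. We remove the support assumption for every number of periods, and we solve the resulting dual problem for two periods. With two periods, at every quantile and for every distribution of the data, explicit conditional moment inequalities indexed by two scalar thresholds are sharp. Their largest violation equals the smallest share of the population that must be discarded for a candidate slope to be admissible. The identified set is convex whenever the parameter space is, and with discrete regressors the discarded share is estimable at the root-$n$ rate uniformly over distributions. These two-period conclusions all fail with three or more periods. No bounded number of thresholds is then sufficient, the discarded share cannot be estimated uniformly, and every nonempty compact subset of the line is the identified set of some design.
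\end{abstract}

\section{Introduction}

Panels with two or three observations per unit are common in applied work. For conditional means, first differences remove an additive individual effect and leave ordinary moment conditions for the slope (Chamberlain, 1984). This paper asks what takes the place of those moment conditions for a conditional quantile.

Consider
\[
Y_t=X_t'\beta+A+U_t,\qquad t=1,\ldots,T,
\]
where zero is a $\tau$-quantile of each $U_t$ given the effect $A$ and the whole regressor path $X$. Nothing else is assumed about $A$ or about serial dependence. Khan and Tamer (2026), henceforth KT, study this model with $T$ fixed. Their central result, Theorem 5.2, states that if $(Y,X)$ has compact support, a slope is in the identified set exactly when it satisfies one observable inequality for each choice of $2T$ nonnegative continuous functions of $(x,a)$. They leave the extension of this duality to unbounded support open. They also derive explicit crossing inequalities, indexed by one threshold, and show that these are not sharp even when $T=2$. For continuous data their procedures reach the sharp set as a limit of outer sets.

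Several other papers are related. Botosaru, Loh and Muris (2026) treat a class of models that includes this one, on general measurable spaces. Their criterion is the total variation distance from the observed law to the model. It involves an optimization over admissible latent distributions, and they develop computation and inference for finitely supported data. Li (2026) shows that, under minimal regularity, support-function inequalities characterize a moment closure of the identified set. Rosen (2012) and Chesher, Rosen and Zhang (2026) use quantile restrictions that do not condition on the effect. Yang and Zentefis (2024) and Kolotilin and Wolitzky (2024) characterize the distributions of group quantiles obtainable by splitting a population with \emph{one} outcome into groups. Here a single splitting must give several outcomes the same quantile in every group.

Our starting point is to view a pair of residuals as a directed interval. Two disjoint intervals can always be pooled, in suitable proportions, into a group with a common quantile. So can two intervals that point in opposite directions. A slope can therefore fail only because too many overlapping intervals point the same way. We show that such an excess is always detected by counting the intervals that cover one fixed segment $[u,v]$.

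The paper has three main results. First, observable duality holds for every $T$ and every law of $(Y,X)$. A truncated version of the dual computes the smallest share of the population that is incompatible with a given slope (Theorem~\ref{thm:dual}).

Second, for $T=2$ the multiplier functions can be replaced by two numbers $u\le v$ without loss (Theorem~\ref{thm:two}). This is our principal result. At the median it says that $b$ is in the identified set if and only if the residuals $R_t=Y_t-X_t'b$ satisfy
\begin{equation}\label{eq:median}
P(R_s\le u,\ R_t>v\mid X)+P(R_s\le v,\ R_t>u,\ R_s<R_t\mid X)\le1
\end{equation}
almost surely, for all $u\le v$ and both orderings $(s,t)$ of the periods. Convexity of the identified set and a distribution-free sampling bound follow. In a simple design at $\tau=0.1$, the sharp interval is about one ninth as long as the crossing interval.

Third, the reduction stops at two periods (Theorem~\ref{thm:three}). For every $T\ge3$ and every $\tau$, multipliers with any given number of breakpoints can miss a violation of fixed size, and no test detects such violations uniformly. The identified set for a scalar slope can be any nonempty compact set.

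Section~\ref{sec:model} sets out the model. Sections~\ref{sec:dual}, \ref{sec:two} and \ref{sec:three} present the three results in turn, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Model and the discarded share}\label{sec:model}

\subsection{The maintained restriction}

Let $\Pobs$ be any Borel law of $W=(Y,X)\in\R^T\times\R^{kT}$, and let $\cB\subseteq\R^k$ be the parameter space. Fix $\tau\in(0,1)$ and write
\[
\kappa=\frac{1-\tau}{\tau},\qquad \tau_*=\min\{\tau,1-\tau\},\qquad R_t(b)=Y_t-X_t'b.
\]
The model requires $P(U_t<0\mid X,A)\le\tau\le P(U_t\le0\mid X,A)$ for every $t$. Substitute $U_t=R_t(b)-A$. The sharp identified set $\Theta_I$ then consists of the $b\in\cB$ for which some law of $(W,A)$ with marginal $\Pobs$ satisfies
\begin{equation}\label{eq:model}
P\{R_t(b)<A\mid X,A\}\le\tau\le P\{R_t(b)\le A\mid X,A\},\qquad t=1,\ldots,T.
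\end{equation}
This is Theorem 4.2 of KT. We write $\mu_{x,b}$ for the law of the vector $R(b)$ given $X=x$.

\subsection{Anchored measures}

It is useful to apply \eqref{eq:model} to parts of the population. Let $|\nu|$ denote the total mass of a measure $\nu$.

\begin{definition}[Feasible and anchored measures]
A finite measure $\pi$ on pairs $(r,a)\in\R^T\times\R$ is \emph{feasible} if, for every $t$ and every Borel set $B$,
\[
\pi(r_t<a,\ a\in B)\le\tau\,\pi(a\in B)\le\pi(r_t\le a,\ a\in B).
\]
Its $r$-marginal is then \emph{anchored}. A finite measure on $(w,a)$ is \emph{feasible for $b$} if the same inequalities hold with $r=R(b)$ and with the events $\{(x,a)\in B\}$ in place of $\{a\in B\}$.
\end{definition}

Nonnegative combinations of anchored measures are anchored. A law whose coordinates have a common $\tau$-quantile is anchored, with $a$ constant.

\begin{definition}[Discarded share]
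For a law $\mu$ on $\R^T$ and a slope $b$, let
\begin{align*}
D(\mu)&=1-\sup\{|\nu|:\nu\le\mu,\ \nu\text{ anchored}\},\\
\bar D(b)&=1-\sup\{|\pi|:\pi_W\le\Pobs,\ \pi\text{ feasible for }b\}.
\end{align*}
\end{definition}

Thus $\bar D(b)$ is the fraction of the population that has to be removed before the model holds at $b$. It is the mixture index of fit of Rudas, Clogg and Lindsay (1994), applied to this model.

For bounded nonnegative Borel functions $\lambda=(\lambda_t^-,\lambda_t^+)_{t\le T}$ of $a$, the score of KT is
\[
S(r,a;\lambda)=\sum_{t=1}^T\Big[\lambda_t^-(a)\{\one(r_t\le a)-\tau\}+\lambda_t^+(a)\{\tau-\one(r_t<a)\}\Big].
\]
Every feasible $\pi$ satisfies
\begin{equation}\label{eq:weak}
\int S(r,a;\lambda)\,d\pi\ge0.
\end{equation}
Conversely, \eqref{eq:weak} for all bounded continuous $\lambda\ge0$ implies feasibility. For such $\lambda$ the score is upper semicontinuous, because $\{r_t\le a\}$ is closed and $\{r_t<a\}$ is open.

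\begin{lemma}[Lower semicontinuity]\label{lem:lsc}
If $\mu_n\to\mu$ weakly, then $D(\mu)\le\liminf_nD(\mu_n)$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $D(\mu_n)$ tends to its lower limit. Choose feasible $\pi_n$ with $r$-marginal at most $\mu_n$ and $|\pi_n|\ge1-D(\mu_n)-1/n$. Feasibility gives
\[
\tau\,\pi_n(a<-L)\le\mu_n(r_1<-L),\qquad(1-\tau)\,\pi_n(a>L)\le\mu_n(r_1>L).
\]
These are the Markov-type bounds that appear in Kolotilin and Wolitzky (2024). They make $(\pi_n)$ tight. A subsequential weak limit has $r$-marginal at most $\mu$ and mass at least $1-\liminf D(\mu_n)$. By upper semicontinuity of the score it satisfies \eqref{eq:weak} for bounded continuous $\lambda\ge0$, so it is feasible.
\end{proof}

\section{Observable duality without support restrictions}\label{sec:dual}

Let $\Lambda$ be the cone of $2T$-tuples of nonnegative real-valued continuous functions of $(x,a)\in[-\infty,\infty]^{kT+1}$. It depends on neither $b$ nor $\Pobs$. For $\lambda\in\Lambda$, define the bounded observable function
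\[
\phi_b(W;\lambda)=\sup_{a\in\R}S\big(R(b),a;\lambda(X,\cdot)\big).
\]

\begin{theorem}[Duality for arbitrary laws]\label{thm:dual}
For every $T$, $\tau$, $\Pobs$ and $b\in\cB$,
\begin{equation}\label{eq:value}
\bar D(b)=-\inf_{\lambda\in\Lambda}\E\big[\max\{\phi_b(W;\lambda),-1\}\big]=\E\big[D(\mu_{X,b})\big].
\end{equation}
Moreover,
\[
b\in\Theta_I\iff\bar D(b)=0\iff\E[\phi_b(W;\lambda)]\ge0\ \text{ for all }\lambda\in\Lambda.
\]
\end{theorem}

Under compact support this implies Theorem 5.2 of KT. They maximize over a compact interval of values of $a$, which can only lower $\phi_b$, so a multiplier that excludes $b$ here excludes it there.

The proof, in Appendix~\ref{app:dual}, adapts their minimax argument in two ways. The coupling may leave out part of the population, which produces the truncation at $-1$. The effect may also take the values $\pm\infty$, which restores compactness. The second change costs nothing, because an infinite effect is not a quantile of a finite residual. KT use this observation for their histogram criterion with finitely many regressor paths.

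\section{Sharp moment inequalities with two periods}\label{sec:two}

\subsection{Two-threshold inequalities}

Let $T=2$. For $(s,t)\in\{(1,2),(2,1)\}$ and $u\le v$, define
\begin{equation}\label{eq:m}
\begin{aligned}
m_{st}(r;u,v)={}&\max\Big\{\kappa\,\one(r_t\le u),\ \ \one(r_t\le r_s,\ r_t\le v,\ r_s>u),\ \ \kappa^{-1}\one(r_s>v)\Big\}\\
&-\one(r_s\le u,\ r_t>v).
\end{aligned}
\end{equation}
The last indicator marks an individual whose residual jumps over the whole segment $(u,v]$. On that event the three indicators inside the maximum are zero. The function $m_{st}$ is at least $-1$, nondecreasing in $r_s$, and nonincreasing in $r_t$.

\begin{theorem}[Two thresholds are sharp]\label{thm:two}
Let $T=2$ and $\tau\in(0,1)$. For every law $\mu$ on $\R^2$,
\begin{equation}\label{eq:formula}
D(\mu)=\max\Big\{0,\ \max_{s\ne t}\ \sup_{u\le v}\ -\!\int m_{st}(r;u,v)\,d\mu(r)\Big\}.
\end{equation}
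Consequently, for every $\Pobs$, a slope $b\in\cB$ belongs to $\Theta_I$ if and only if
\begin{equation}\label{eq:cmi}
\E\big[m_{st}(R(b);u,v)\mid X\big]\ge0\quad\text{almost surely}
\end{equation}
for both orderings $(s,t)$ and all $u\le v$. Rational thresholds suffice.
\end{theorem}

In words, individuals who jump over $(u,v]$ must be grouped with individuals who do not. The maximum in \eqref{eq:m} bounds the mass of jumpers that one unit of any other type can offset, and \eqref{eq:cmi} says that total capacity is adequate. At $\tau=1/2$ it reduces to \eqref{eq:median}. For general $\tau$, set $u=v$ and bound the maximum by $\max\{\kappa,\kappa^{-1}\}$ off the jump event. This gives the crossing inequality of KT,
\[
P\{R_s(b)\le v<R_t(b)\mid X\}\le\max\{\tau,1-\tau\}.
\]

\paragraph{Why two thresholds are enough.}
For a finitely supported law, a dual solution assigns a price to each residual pair so that every admissible group has nonnegative total price. We summarize these prices by one monotone function: the lowest price of a pair lying entirely at or above a level $a$. Each level set of its negative part supplies a threshold $u$, and each level set of its positive part supplies a threshold $v$. Groups of two and three points then show that the prices dominate an average of the corresponding functions $m_{st}$. Hence one of these functions is violated at least as much as the original dual solution. Appendix~\ref{app:two} gives the proof.

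\begin{example}[Distinct thresholds are needed]
Fix any $\tau$. Put mass $p$ on $(0,2n+1)$ and mass $(1-p)/n$ on each short pair $(2i-1,2i)$, $i=1,\ldots,n$. The function $m_{12}(\cdot\,;0,2n)$ equals $-1$ at the long pair and zero at the short ones, so $D(\mu)\ge p$. If $u=v$, however, all but at most one of the short pairs have $m_{12}\ge\min\{\kappa,\kappa^{-1}\}$. Also $m_{21}\ge0$ on the support. For small $p$ and large $n$, every inequality with $u=v$ therefore holds.

KT's Example 5.6 is a seven-point law that passes every crossing inequality at the median, and they exclude it by a Hall-type counting argument. That argument is the case $(s,t,u,v)=(2,1,-1,2)$ of \eqref{eq:cmi}, whose left side equals $4/27-5/27$.\hfill$\square$
\end{example}

\subsection{The shape of the identified set}

Define the observable functions
\begin{align*}
\underline d(x)&=\inf\big\{d:\E[m_{12}((Y_1,Y_2-d);u,v)\mid X=x]\ge0\text{ for all }u\le v\big\},\\
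\overline d(x)&=\sup\big\{d:\E[m_{21}((Y_1,Y_2-d);u,v)\mid X=x]\ge0\text{ for all }u\le v\big\}.
\end{align*}

\begin{corollary}[Interval representation and convexity]\label{cor:convex}
Let $T=2$. Then $-\infty<\underline d(x)\le\overline d(x)<\infty$ for every $x$, and
\[
\Theta_I=\big\{b\in\cB:\underline d(X)\le(X_2-X_1)'b\le\overline d(X)\text{ almost surely}\big\}.
\]
In particular, $\Theta_I$ is convex if $\cB$ is convex.
\end{corollary}

\begin{proof}
Let $I_x$ be the set of $d$ for which the law of $(Y_1,Y_2-d)$ given $X=x$ has $D=0$. A common shift of both coordinates does not change $D$. By Theorem~\ref{thm:dual}, $b\in\Theta_I$ if and only if $(X_2-X_1)'b\in I_X$ almost surely.

By \eqref{eq:formula}, $I_x$ is the intersection of the two sets in the definitions of $\underline d(x)$ and $\overline d(x)$. Monotonicity of $m_{st}$ makes the first an upper set and the second a lower set. The set $I_x$ is closed by Lemma~\ref{lem:lsc}. It contains $q_2-q_1$, where $q_t$ is a $\tau$-quantile of $Y_t$ given $X=x$. Hence it is the closed interval with endpoints $\underline d(x)$ and $\overline d(x)$.

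As $d\to-\infty$, $m_{12}((Y_1,Y_2-d);v,v)$ tends to $\kappa^{-1}\one(Y_1>v)-\one(Y_1\le v)$. This has negative conditional mean for large $v$, so $\underline d(x)>-\infty$. As $d\to\infty$, $m_{21}((Y_1,Y_2-d);v,v)$ tends to $\kappa\one(Y_1\le v)-\one(Y_1>v)$. Taking $v$ very negative gives $\overline d(x)<\infty$.
\end{proof}

The two-period set thus has the same form as the identified set of a regression with an interval outcome (Manski and Tamer, 2002). On a convex parameter space, local and global point identification coincide. The corollary also has an implication for longer panels.

\begin{corollary}[Compactness]
Let $T\ge2$, $\cB=\R^k$ and $\Theta_I\ne\varnothing$. Then $\Theta_I$ is compact if and only if no $d\ne0$ satisfies $(X_t-X_s)'d=0$ almost surely for all $s,t$.
\end{corollary}

\begin{proof}
By \eqref{eq:value}, Lemma~\ref{lem:lsc} and Fatou's lemma, $\bar D$ is lower semicontinuous, so $\Theta_I$ is closed. Apply the preceding proof to each pair of periods, conditional on the full path. This bounds $|(X_t-X_s)'b|$ almost surely by a finite function of $X$ that is the same for all $b\in\Theta_I$. If $b_n\in\Theta_I$ and $\|b_n\|\to\infty$, any limit point $d$ of $b_n/\|b_n\|$ therefore has $(X_t-X_s)'d=0$ almost surely. Conversely, every multiple of such a direction can be absorbed into $A$.
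\end{proof}

No bound on the residuals is needed here, in contrast to the envelope condition in Theorem 7.5 of KT.

\begin{example}[Uniform disturbances]
Let $T=2$ and $\tau\le1/3$, so that $\kappa\ge2$. Let $A$ be a function of $X$, and let $V_t=U_t+\tau$ be independent uniform variables on $[0,1]$, independent of $X$. Up to a common shift, $R(b)$ is $(V_1,V_2+\delta)$ with $\delta=-(x_2-x_1)'(b-\beta)$. By symmetry and Corollary~\ref{cor:convex}, it suffices to examine $\delta\in[0,1]$.

The $(2,1)$ inequalities hold at $\delta=0$, hence for $\delta\ge0$. For the $(1,2)$ inequalities, projecting $u$ and $v$ onto $[\delta,1]$ does not raise $m_{12}$, almost surely. For $\delta\le u\le v\le1$,
\[
-\E\,m_{12}=u(1-v+\delta)-\kappa(u-\delta)-\int_u^v(1-w)\,dw-\kappa^{-1}(1-v)(1-v+\delta).
\]
The derivative in $v$ is $-u-(1-v)+\kappa^{-1}(2-2v+\delta)\le0$. The derivative along $u=v$ is at most $1-\kappa+2/\kappa\le0$. The maximum is therefore at $u=v=\delta$ and equals $(\delta-\tau)/(1-\tau)$. Hence
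\[
\Theta_I=\{b\in\cB:|(X_2-X_1)'(b-\beta)|\le\tau\text{ almost surely}\}.
\]
The largest crossing probability is $(1+\delta)^2/4$, so the crossing inequalities give the bound $2\sqrt{1-\tau}-1$ in place of $\tau$. At $\tau=0.1$ this is $0.897$ in place of $0.1$.\hfill$\square$
\end{example}

\subsection{A uniform sampling bound}

Let $\widehat D_n(b)$ be $\bar D(b)$ computed from the empirical law $P_n$ of $n$ independent draws from $\Pobs$. By \eqref{eq:formula}, its evaluation requires a search over pairs of residual values and no linear program.

\begin{proposition}[Root-$n$ estimation of the discarded share]\label{prop:rate}
There is an absolute constant $c$ such that, if $T=2$ and $X$ takes $M$ values,
\[
\E\sup_{b\in\R^k}\big|\widehat D_n(b)-\bar D(b)\big|\le\frac{c}{\tau_*}\sqrt{\frac Mn}.
\]
\end{proposition}

\begin{proof}
Let the paths be $x^j$, with probabilities $p_j$. Apply \eqref{eq:value} and \eqref{eq:formula} to both $P_n$ and $\Pobs$. The supremum is then at most
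\[
\sum_{j=1}^M\ \sup_{b,s,t,u,v}\big|(P_n-\Pobs)[\one(X=x^j)\,m_{st}(R(b);u,v)]\big|.
\]
By inclusion--exclusion, $m_{st}$ is a combination of eight indicators with coefficients at most $1/\tau_*$ in absolute value. On a fixed path, each is the indicator of an intersection of at most five half-planes in $y$. These sets form a pointwise measurable VC class with an absolute bound on its index.

For a pointwise measurable VC-subgraph class with envelope $F$, the expected uniform deviation is at most $c'(\E F^2/n)^{1/2}$, where $c'$ depends only on the index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Take $F=\one(X=x^j)$ and use $\sum_j\sqrt{p_j}\le\sqrt M$.
\end{proof}

The outcome distribution in this proposition is arbitrary. With continuous regressors, \eqref{eq:cmi} is a family of bounded conditional moment inequalities of the kind studied by Andrews and Shi (2017). We do not develop inference for that case.

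\section{Three or more periods}\label{sec:three}

One might expect a longer panel to need only a larger fixed number of thresholds. This is false. Say that a multiplier has \emph{at most $K$ breakpoints} if there are $K$ points such that all its components are affine on each complementary interval. The locations of the points are arbitrary. This class contains step functions with $K$ thresholds and KT's piecewise-linear sieve with $K$ knots.

\begin{theorem}[No analogue beyond two periods]\label{thm:three}
Let $T\ge3$ and $\tau\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $K\ge1$ there is a finitely supported law $\mu$ on $\R^T$ with $D(\mu)\ge\tau_*/4$ such that $\int\sup_aS(r,a;\lambda)\,d\mu\ge0$ for every bounded $\lambda\ge0$ with at most $K$ breakpoints.
\item[(b)] Suppose $n$ independent draws from an unknown finitely supported law $\mu$ are observed. If a test has level $\alpha$ for $D(\mu)=0$, the infimum of its power over $D(\mu)\ge\tau_*/2$ is at most $\alpha$. Every estimator $\widehat D$ satisfies $\sup_\mu\E_\mu|\widehat D-D(\mu)|\ge\tau_*/4$.
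\item[(c)] Let $k=1$ and $\cB=\R$. For every nonempty compact $F\subset\R$ there is a compactly supported $\Pobs$ with $\Theta_I=F$.
\end{enumerate}
\end{theorem}

All three parts, proved in Appendix~\ref{app:three}, rest on one obstruction. An individual whose first residual is very high and whose other two are very low needs a partner for the comparison of periods 1 and 2, and a partner for the comparison of periods 1 and 3. Both must be available at the same value of the effect.

\begin{lemma}[Simultaneous partners]\label{lem:obs}
Let $\mu$ have finite support $\Sigma\subset\R^3$. Suppose $N\in\Sigma$ satisfies $\max\{N_2,N_3\}<\min_{r\in\Sigma}r_1$ and $N_1>\max_{r\in\Sigma}r_2$. For $t=2,3$, let
\[
O_t=\{a:r_1\le a\le r_t\text{ for some }r\in\Sigma\}.
\]
If $O_2\cap O_3=\varnothing$, then $D(\mu)\ge\mu\{N\}$.
\end{lemma}

\begin{proof}
Conditioning on $a$ writes an anchored $\nu\le\mu$ as a mixture of laws $\rho$ on $\Sigma$, each with a common $\tau$-quantile $a$. Such a quantile lies between $\min_\Sigma r_1$ and $\max_\Sigma r_2$, so $N_t<a<N_1$ for $t=2,3$. We have $\rho(r_1\le a)\ge\tau\ge\rho(r_t<a)$. Subtracting the probability of the intersection of these two events gives
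\[
\rho(r_1\le a\le r_t)\ge\rho(r_t<a<r_1)\ge\rho\{N\}.
\]
Thus $\rho\{N\}>0$ would put $a$ in $O_2\cap O_3$. It follows that $\nu\{N\}=0$.
\end{proof}

\begin{remark}[Scope]
Parts (a) and (b) do not rely on misspecification. With period dummies as regressors, every law $\mu$ of $Y$ is compatible with the model, at the vector of marginal quantiles, and $\mu$ is the residual law at $b=0$. Both parts are statements about uniformity. KT's sieve excludes each false slope at some resolution, but that resolution cannot be bounded in terms of $T$, $\tau$ and the discarded share. For $T\ge3$, imposing \eqref{eq:cmi} on every pair of periods, conditional on the full path, gives exactly KT's pairwise outer set.
\end{remark}

\section{Conclusion}\label{sec:conc}

Observable duality for the linear quantile panel model needs no support condition. With two periods the dual has an explicit solution. The whole content of the model is then a two-threshold family of moment inequalities, which confines the change in the index to an observable interval. A third period adds the requirement that different pairwise comparisons be balanced at the same value of the effect. That requirement can produce arbitrary compact identified sets, and no fixed number of thresholds captures it. Finding smoothness conditions that restore uniform approximation for $T\ge3$ is left for future work.

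\appendix

\section{Proof of the general duality theorem}\label{app:dual}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
\textit{Step 1: minimax.} Let $\Gamma$ be the set of finite Borel measures $\pi$ on $(w,a)\in\R^{T+kT}\times[-\infty,\infty]$ with $\pi_W\le\Pobs$. It is convex, weakly closed, tight and bounded in mass, hence weakly compact. Put
\[
L(\pi,\lambda)=\int\big[1+S(R(b),a;\lambda(x,\cdot))\big]\,d\pi.
\]
The integrand is bounded and upper semicontinuous, so $L$ is affine and upper semicontinuous in $\pi$. It is affine and continuous in $\lambda$ under the supremum norm. Sion's (1958) theorem permits the exchange of maximum and infimum for a function that is concave and upper semicontinuous on a compact convex set, and convex and lower semicontinuous on a convex set. Therefore
\begin{equation}\label{eq:sion}
\max_{\pi\in\Gamma}\inf_{\lambda\in\Lambda}L(\pi,\lambda)=\inf_{\lambda\in\Lambda}\max_{\pi\in\Gamma}L(\pi,\lambda).
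\end{equation}
The maximum on the left is attained because an infimum of upper semicontinuous functions is upper semicontinuous.

\textit{Step 2: the left side.} Fix $\pi$. Integrating $\one(R_t(b)\le a)-\tau$ and $\tau-\one(R_t(b)<a)$ over events $\{(x,a)\in B\}$ defines $2T$ signed measures on $[-\infty,\infty]^{kT+1}$. If all are nonnegative, then $\inf_\lambda L=|\pi|$. Otherwise some nonnegative continuous function has a negative integral, and scaling it gives $\inf_\lambda L=-\infty$.

The first type of measure gives the set $\{a=-\infty\}$ mass $-\tau\pi(a=-\infty)$. The second gives $\{a=\infty\}$ mass $-(1-\tau)\pi(a=\infty)$. Nonnegativity thus forces $a$ to be finite, and is equivalent to feasibility for $b$. The left side of \eqref{eq:sion} is $1-\bar D(b)$, and the supremum defining $\bar D(b)$ is attained.

\textit{Step 3: the right side.} For fixed $w$, the score is continuous in $a\in[-\infty,\infty]$ except at the $T$ residuals. Its supremum $\phi_b$ can therefore be taken over the rationals and those residuals. So $\phi_b$ is Borel, and for each $\varepsilon>0$ there is a Borel $\varepsilon$-maximizer $a(w)$. Restrict $\Pobs$ to $\{1+\phi_b>0\}$ and attach the effect $a(w)$. Letting $\varepsilon\to0$ shows that the upper bound $L(\pi,\lambda)\le\E(1+\phi_b)_+$ is tight. Since $(1+\phi)_+=1+\max\{\phi,-1\}$, the first equality in \eqref{eq:value} follows.

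\textit{Step 4: the pathwise formula.} The map $x\mapsto D(\mu_{x,b})$ is Borel by Lemma~\ref{lem:lsc}. Write a measure $\pi\in\Gamma$ that is feasible for $b$ as $\Pobs_X(dx)\,\pi_x(dy,da)$. Feasibility and domination can each be checked on a countable generating algebra. Hence, for almost every $x$, the residual marginal of $\pi_x$ is anchored and at most $\mu_{x,b}$. This gives $\bar D(b)\ge\E D(\mu_{X,b})$.

Conversely, fix $\lambda$ and $x$, and view $\phi_b$ as a function of $r$. For any anchored $\nu\le\mu_{x,b}$, \eqref{eq:weak} yields
\[
\int(1+\phi_b)_+\,d\mu_{x,b}\ge\int(1+\phi_b)\,d\nu\ge|\nu|.
\]
Thus $\E(1+\phi_b)_+\ge1-\E D(\mu_{X,b})$. Taking the infimum over $\lambda$ gives the reverse inequality.

\textit{Step 5: sharpness.} By attainment, $\bar D(b)=0$ if and only if some feasible $\pi\in\Gamma$ has mass one, that is, if and only if $b\in\Theta_I$. In that case $\E\phi_b\ge\int S\,d\pi\ge0$ for every $\lambda$. Otherwise \eqref{eq:value} supplies a $\lambda$ with $\E\phi_b\le\E\max\{\phi_b,-1\}<0$.
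\end{proof}

\section{Proof of the two-threshold theorem}\label{app:two}

The proof uses the level-set decomposition familiar from linear-programming proofs of Hall's theorem. Write $\Delta(\mu)$ for the right side of \eqref{eq:formula}, and $\min r$ and $\max r$ for the smaller and larger coordinates of $r$.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\textit{Step 1: $D\ge\Delta$.} Take
\[
\lambda_t^-(a)=\frac{\one(a\le u)}{\tau}+\one(u<a\le v),\qquad
\lambda_s^+(a)=\one(u<a\le v)+\frac{\one(a>v)}{1-\tau},
\]
with the other weights zero. These are KT's crossing multipliers with a middle interval inserted. We check that $S(r,a;\lambda)\le m_{st}(r;u,v)$ for all $a$, using $m_{st}\ge-1$.
\begin{itemize}
\item If $a\le u$, the score is $-1$ unless $r_t\le a$. In that case it is $\kappa$, and $r_t\le u$.
\item If $a>v$, the score is $-1$ unless $r_s\ge a$. In that case it is $\kappa^{-1}$, and $r_s>v$.
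\item If $u<a\le v$, the score is $\one(r_t\le a)-\one(r_s<a)$. It is $-1$ on $\{r_s\le u,\ r_t>v\}$, and $m_{st}\ge0$ off this event. It is $1$ only if $r_t\le a\le r_s$, and then the middle indicator in \eqref{eq:m} is one.
\end{itemize}
By \eqref{eq:weak}, every anchored $\nu\le\mu$ has $\int m_{st}\,d\nu\ge0$. Hence $\int m_{st}\,d\mu\ge-(1-|\nu|)$, which proves $D\ge\Delta$.

\textit{Step 2: reduction to $\tau\le1/2$.} Replacing $(r,a,\tau)$ by $(-r,-a,1-\tau)$ preserves $D$. Indicating the quantile level by a superscript, \eqref{eq:m} gives
\[
m^{1-\tau}_{ts}(-r;-v,-u)=\lim_{\varepsilon\downarrow0}m^{\tau}_{st}(r;u-\varepsilon,v-\varepsilon).
\]
By bounded convergence the reflection does not increase $\Delta$. Being its own inverse, it preserves $\Delta$. We may therefore assume $\kappa\ge1$. Then
\begin{equation}\label{eq:m12}
\begin{aligned}
m_{12}(r;u,v)={}&\kappa\,\one(r_2\le u)+\one(r_2\le r_1,\ u<r_2\le v)\\
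&+\kappa^{-1}\one(\min r>v)-\one(r_1\le u,\ r_2>v).
\end{aligned}
\end{equation}

\textit{Step 3: prices for a finitely supported law.} In Steps 3--5, $\mu$ has finite support $\Sigma$ and $D(\mu)>0$. Let $\mathcal G$ be the finite set of laws on $\Sigma$ of the following two forms, in which points may coincide:
\begin{enumerate}
\item[(i)] $\tau\delta_r+(1-\tau)\delta_{r'}$, where $\max r\le a\le\min r'$ for some $a$;
\item[(ii)] $\tau\delta_r+\tau\delta_{r'}+(1-2\tau)\delta_{r''}$, where $r_1\le a\le r_2$, $r'_2\le a\le r'_1$ and $a\le\min r''$ for some $a$.
\end{enumerate}
Form (i) is the bivariate version of the matched pairs of Kolotilin and Wolitzky (2024). In both forms $a$ is a $\tau$-quantile of each coordinate. Therefore the linear program
\[
\max\Big\{\sum_{G\in\mathcal G}c_G:\ c\ge0,\ \sum_{G\in\mathcal G}c_GG\le\mu\Big\}
\]
has value at most $1-D(\mu)$. Its dual minimizes $\int\psi\,d\mu$ over $\psi\ge0$ with $\int\psi\,dG\ge1$ for all $G\in\mathcal G$. For an optimal $\psi$, the function $\varphi=\psi-1$ satisfies
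\begin{equation}\label{eq:price}
\varphi\ge-1,\qquad\int\varphi\,dG\ge0\quad(G\in\mathcal G),\qquad-\int\varphi\,d\mu\ge D(\mu).
\end{equation}
The minimum of $\varphi$ lies in $[-1,0)$. Dividing by its absolute value preserves \eqref{eq:price}, so we may assume $\varphi(r^*)=-1$ for some $r^*\in\Sigma$. A point with equal coordinates has $\delta_r\in\mathcal G$, so $r_1^*\ne r_2^*$. The problem is symmetric in the two periods, and we assume $r_1^*<r_2^*$.

\textit{Step 4: a monotone summary of the prices.} With $\min\varnothing=\infty$, define
\[
h(a)=\min\Big\{\kappa^{-1},\ \min\{\varphi(r):r\in\Sigma,\ \min r\ge a\}\Big\}.
\]
This is a nondecreasing left-continuous step function. It equals $-1$ for $a\le r_1^*$ and $\kappa^{-1}$ for large $a$. For every $r\in\Sigma$,
\begin{equation}\label{eq:A}
\varphi(r)\ge h(\min r),\qquad\varphi(r)\ge-\kappa\,h(\max r).
\end{equation}
The first inequality holds by definition. The second follows from $\varphi\ge-1$ if $h(\max r)=\kappa^{-1}$, and from a group of form (i) otherwise. Applying the second to $r^*$ shows that $h(r_2^*)=\kappa^{-1}$.

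We claim that also
\begin{equation}\label{eq:B}
\varphi(r)\ge1-(\kappa-1)h(r_2)\qquad\text{for all }r\in\Sigma\text{ with }r_2\le r_1.
\end{equation}
The right side is $\kappa$ when $h(r_2)=-1$, and $\kappa^{-1}$ when $h(r_2)=\kappa^{-1}$. If $r_1<r_1^*$, then $h(r_1)=h(r_2)=-1$, and \eqref{eq:A} gives $\varphi(r)\ge\kappa$. If $r_2>r_2^*$, then $h(r_2)=\kappa^{-1}$, and \eqref{eq:A} gives $\varphi(r)\ge\kappa^{-1}$.

In the remaining case, $a=\max\{r_1^*,r_2\}$ lies in both $[r_1^*,r_2^*]$ and $[r_2,r_1]$, and $h(a)=h(r_2)$. Since $(1-2\tau)/\tau=\kappa-1$, groups of form (ii) give
\[
\varphi(r)\ge1-(\kappa-1)\varphi(r'')\qquad\text{for all }r''\in\Sigma\text{ with }\min r''\ge a.
\]
If $h(a)<\kappa^{-1}$, choose $r''$ with $\varphi(r'')=h(a)$. If $h(a)=\kappa^{-1}$, then $a\ne r_1^*$, so $a=r_2$. We may then choose $r''=r$, which gives $\varphi(r)\ge\kappa^{-1}$. This proves \eqref{eq:B}.

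\textit{Step 5: level sets.} Put $f=\max\{-h,0\}$ and $g=\kappa\max\{h,0\}$. Both take values in $[0,1]$, and $fg=0$ and $h=\kappa^{-1}g-f$. For $z\in(0,1)$, let
\[
u_z=\max\{a:f(a)\ge z\},\qquad v_z=\max\{a:g(a)\le z\}.
\]
The properties of $h$ ensure that these maxima exist and that $u_z\le v_z$. Moreover, $a\le u_z$ if and only if $z\le f(a)$, and $a>v_z$ if and only if $z<g(a)$. Define
\[
\bar m(r)=\int_0^1m_{12}(r;u_z,v_z)\,dz.
\]
We show that $\bar m\le\varphi$ on $\Sigma$. If $r_2\le r_1$, then \eqref{eq:m12} and \eqref{eq:B} give
\[
\bar m(r)=\kappa f(r_2)+\{1-f(r_2)-g(r_2)\}+\kappa^{-1}g(r_2)=1-(\kappa-1)h(r_2)\le\varphi(r).
\]
If $r_1<r_2$, then \eqref{eq:m12} gives $\bar m(r)=\kappa f(r_2)+\kappa^{-1}g(r_1)-\min\{f(r_1),g(r_2)\}$, that is,
\[
\bar m(r)=\begin{cases}
-\kappa h(r_2)&\text{if }h(r_2)\le0,\\
h(r_1)&\text{if }h(r_1)\ge0,\\
\max\{h(r_1),-\kappa h(r_2)\}&\text{if }h(r_1)<0<h(r_2).
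\end{cases}
\]
In each case $\bar m(r)\le\varphi(r)$ by \eqref{eq:A}. Consequently,
\[
D(\mu)\le-\int\varphi\,d\mu\le\int_0^1\Big(-\int m_{12}(r;u_z,v_z)\,d\mu\Big)dz\le\Delta(\mu).
\]
The inequality $D\le\Delta$ is trivial when $D(\mu)=0$, so it holds for every finitely supported law.

\textit{Step 6: arbitrary laws.} Let $q_n(y)=\min\{n,\max\{-n,\lceil ny\rceil/n\}\}$. Let $\mu_n$ be the image of $\mu$ when $q_n$ is applied to both coordinates. Then $\mu_n$ has finite support and converges weakly to $\mu$.

The map $q_n$ is nondecreasing and left-continuous. Given $u\le v$, there are thus $u'\le v'$ in $[-\infty,\infty]$ with $\{q_n(y)\le u\}=\{y\le u'\}$ and $\{q_n(y)\le v\}=\{y\le v'\}$. Also $r_t\le r_s$ implies $q_n(r_t)\le q_n(r_s)$. Therefore
\[
m_{st}(q_n(r);u,v)\ge m_{st}(r;u',v').
\]
A function $m_{st}$ with infinite thresholds is a bounded pointwise limit of functions with finite thresholds, so $\Delta(\mu_n)\le\Delta(\mu)$. Lemma~\ref{lem:lsc} and Step 5 now give
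\[
D(\mu)\le\liminf_nD(\mu_n)\le\liminf_n\Delta(\mu_n)\le\Delta(\mu).
\]
This proves \eqref{eq:formula}.

Finally, Theorem~\ref{thm:dual} says that $b\in\Theta_I$ if and only if $D(\mu_{X,b})=0$ almost surely. The function $m_{st}$ is right-continuous in $(u,v)$, so the supremum in \eqref{eq:formula} can be taken over rational thresholds. This gives \eqref{eq:cmi}, with one null set for all thresholds.
\end{proof}

\section{Proof of the theorem for longer panels}\label{app:three}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
By reflection we may assume $\tau\le1/2$. We give the constructions for $T=3$. For $T>3$, repeat the third period; this leaves $D$ and the arguments below unchanged.

We use two kinds of group. The law
\[
G(P,Q)=\tfrac\tau2(\delta_P+\delta_Q+\delta_N)+\big(1-\tfrac{3\tau}2\big)\delta_Z
\]
has $a$ as a common $\tau$-quantile whenever
\begin{equation}\label{eq:pattern}
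P_1,P_2\le a\le P_3,\qquad Q_1,Q_3\le a\le Q_2,\qquad N_2,N_3\le a\le N_1,\qquad a\le\min Z.
\end{equation}
The law $G'(P,Q)=\frac\tau2(\delta_P+\delta_Q)+(1-\tau)\delta_Z$ is anchored whenever no coordinate of $P$ or $Q$ exceeds $\min Z$.

For parts (a) and (b), take \emph{sites} $z\in\{10,20,\ldots,10J\}$ and set
\begin{gather*}
P(z)=(z-1,z-2,z+1),\qquad Q(z)=(z-1,z+1,z-2),\\
N=(10J+20,0,0),\qquad Z=(10J+20,10J+10,10J+10).
\end{gather*}
Then \eqref{eq:pattern} holds for $P(z)$ and $Q(z)$ at $a=z$, and every $G'(P(z),Q(z'))$ is anchored. In Lemma~\ref{lem:obs}, $P(z)$ contributes $[z-1,z+1]$ to $O_3$, $Q(z)$ contributes it to $O_2$, and there are no other contributions. Hence, for a law on these points,
\begin{equation}\label{eq:sites}
D(\mu)\ge\mu\{N\}\quad\text{if no site has both $P(z)$ and $Q(z)$ in the support.}
\end{equation}

\textit{Part (a).} Let $J=6K$ and $z_i=30i-10$ for $i=1,\ldots,2K$. Put
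\[
G_i=\tfrac12G\big(P(z_i),Q(z_i-10)\big)+\tfrac12G\big(P(z_i),Q(z_i+10)\big),
\]
and define $G_i'$ in the same way from $G'$. The difference $G_i-G_i'=\frac\tau2(\delta_N-\delta_Z)$ does not depend on $i$. Therefore
\[
\mu=\frac1{2K}\Big(\sum_{i\in I}G_i+\sum_{i\notin I}G_i'\Big)
\]
is the same law for every index set $I$ of size $K$. By \eqref{eq:sites}, $D(\mu)\ge\tau/4$.

Let $\lambda$ have at most $K$ breakpoints, and put $\phi(r)=\sup_aS(r,a;\lambda)$. The $2K$ intervals $[z_i-10,z_i+10]$ are disjoint, so we can choose $I$ such that $\lambda$ is affine on those with $i\in I$. The quantity $S(Q(z),z;\lambda)$ is a fixed linear function of $\lambda(z)$. For $i\in I$, it follows that
\[
\tfrac12\phi(Q(z_i-10))+\tfrac12\phi(Q(z_i+10))\ge S(Q(z_i),z_i;\lambda).
\]
Bounding $\phi$ at the other points by the score at $a=z_i$, we obtain
\[
\int\phi\,dG_i\ge\int S(r,z_i;\lambda)\,dG(P(z_i),Q(z_i))\ge0.
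\]
Each $G_i'$ is anchored, so $\int\phi\,dG_i'\ge0$ by \eqref{eq:weak}. Hence $\int\phi\,d\mu\ge0$.

\textit{Part (b).} We use the standard birthday argument. Let $\mu_0$ be the average of $G(P(z),Q(z))$ over the $J$ sites, so that $D(\mu_0)=0$. A draw from $\mu_0$ is $N$, or $Z$, or, with probability $\tau$, a uniformly chosen site together with a fair random label $P$ or $Q$. For $\xi\in\{P,Q\}^J$, define $\mu_\xi$ in the same way, except that site $z$ always has label $\xi_z$. By \eqref{eq:sites}, $D(\mu_\xi)\ge\tau/2$.

Draw $\xi$ uniformly and then draw $n$ observations from $\mu_\xi$. Given that no site appears twice, the sample has the same law as under $\mu_0$. A repetition has the same probability in both experiments, at most $n^2/(2J)$. Every test $\psi$ with values in $[0,1]$ therefore satisfies
\[
2^{-J}\sum_\xi\E_{\mu_\xi}\psi\le\E_{\mu_0}\psi+\frac{n^2}{2J}.
\]
Letting $J\to\infty$ proves the claim about tests.

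Given an estimator, let $\psi$ be $2\widehat D/\tau$ truncated to $[0,1]$. The risk is at least $\frac\tau2\E_{\mu_0}\psi$ at $\mu_0$, and at least $\frac\tau2(1-\E_{\mu_\xi}\psi)$ at $\mu_\xi$. Twice the maximal risk is thus at least $\frac\tau2\{1-n^2/(2J)\}$ for every $J$.

\textit{Part (c).} Rescaling $Y$ rescales $\Theta_I$, so we may assume $F\subseteq[-1,1]$. We use paths $x=(c,c+1,c-1)$ with distinct values $c\in[0,1]$. Up to a common shift, the residual vector on each path is $(Y_1,Y_2-b,Y_3+b)$.

On one path, put mass $\tau$ on $Y=(0,0,0)$ and mass $1-\tau$ on $Y=(2,2,2)$. An effect must lie in each of $[0,2]$, $[-b,2-b]$ and $[b,2+b]$, and any common point of these intervals is a common quantile. This path has $D=0$ exactly when $|b|\le1$.

Next take any two nonempty intervals $[\alpha_j,\gamma_j]\subseteq[-1,1]$, $j=1,2$. Choose six outcome vectors whose residuals are
\begin{gather*}
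P^j=(10j,\ 10j-2-b,\ 10j-\alpha_j+b),\qquad Q^j=(10j,\ 10j+\gamma_j-b,\ 10j-2+b),\\
N=(40,-b,b),\qquad Z=(40,30-b,30+b).
\end{gather*}
Give $Z$ mass $1-5\tau/4$ and each of the other five mass $\tau/4$. For either $j$, this law equals
\[
\tfrac12G(P^j,Q^j)+\tfrac12G'(P^{3-j},Q^{3-j}).
\]
Let $|b|\le1$. If $b\in[\alpha_j,\gamma_j]$, then \eqref{eq:pattern} holds at $a=10j$, so $D=0$. If $b$ is in neither interval, then
\[
O_2=\bigcup_j[10j,\,10j+\gamma_j-b]\qquad\text{and}\qquad O_3=\bigcup_j[10j,\,10j+b-\alpha_j]
\]
are disjoint. Indeed, for each $j$ one of the two pieces is empty, and pieces with different $j$ do not meet. Lemma~\ref{lem:obs} gives $D\ge\tau/4$. Within $[-1,1]$, this path therefore admits exactly the union of the two intervals.

Let $\alpha=\min F$ and $\gamma=\max F$. The set $[\alpha,\gamma]\setminus F$ is a union of at most countably many open intervals $(e,e')$. Use one path with both intervals equal to $[\alpha,\gamma]$. For each gap $(e,e')$, use one path with intervals $[\alpha,e]$ and $[e',\gamma]$. Give every path, including the first, positive probability. The data are bounded. By Theorem~\ref{thm:dual}, $\Theta_I$ is the intersection of the sets admitted by the paths, which is $F$.
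\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{0.45em}

Andrews, D. W. K. and Shi, X. (2017). Inference based on many conditional moment inequalities. \emph{Journal of Econometrics}, 196:275--287.

Botosaru, I., Loh, I., and Muris, C. (2026). An adversarial approach for models with a linear-in-measures representation: Identification, computation, and inference. arXiv:2609.32076.

Chamberlain, G. (1984). Panel data. In \emph{Handbook of Econometrics}, volume 2. North-Holland.

Chesher, A., Rosen, A. M., and Zhang, Y. (2026). The projection solution to the incidental parameter problem. arXiv:2607.10043.

Khan, S. and Tamer, E. (2026). Identification in linear quantile panel models. arXiv:2609.10925.

Kolotilin, A. and Wolitzky, A. (2024). Distributions of posterior quantiles via matching. arXiv:2402.17142.

Li, L. (2026). Identification and counterfactual analysis in incomplete models with support and moment restrictions. arXiv:2603.07722.

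Manski, C. F. and Tamer, E. (2002). Inference on regressions with interval data on a regressor or outcome. \emph{Econometrica}, 70:519--546.

Rosen, A. M. (2012). Set identification via quantile restrictions in short panels. \emph{Journal of Econometrics}, 166:127--137.

Rudas, T., Clogg, C. C., and Lindsay, B. G. (1994). A new index of fit based on mixture methods for the analysis of contingency tables. \emph{Journal of the Royal Statistical Society, Series B}, 56:623--639.

Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8:171--176.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Yang, K. H. and Zentefis, A. K. (2024). Monotone function intervals: Theory and applications. \emph{American Economic Review}, 114:2239--2270.

\endgroup
\end{document}
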